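\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\atom}[1]{\underline{#1}}
\newcommand{\dep}{\Sigma}
\newcommand{\R}{\mathcal{R}}
\newcommand{\ch}{\mathit{chase}}
\newcommand{\body}{\mathit{body}}
\newcommand{\val}{\mathit{val}}
\newcommand{\score}{\mathit{sc}}
\newcommand{\ra}{\rightarrow}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}

\begin{document}

\title{\textbf{Ontological Queries: The Price of the Elimination Order}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conjunctive query can be shortened by dropping, one at a time, the atoms that a set of tuple-generating dependencies (TGDs) makes redundant. We ask how much the length of the result depends on the order in which the atoms are tried. We consider constant-free TGDs, and queries that may have output variables. For \emph{guarded} TGDs the answer characterizes query rewriting. If the TGDs are first-order rewritable, then every order comes within a constant factor of a shortest equivalent query. If they are not, then a single query has arbitrarily long equivalent forms from which no atom can be dropped. We then show that it is decidable, for guarded and for \emph{sticky} sets of TGDs, whether every order is optimal on every query. For full TGDs this property is undecidable and does not imply rewritability. Finally, no algorithm approximates the best constant factor to a given precision, even for first-order rewritable guarded TGDs.
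\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the simplest way of optimizing a query under an ontology: remove redundant atoms until none is left. We determine when this method works well, and find that the answer is tied to the rewritability of the ontology. We begin with the origin of the question and two small examples.

\paragraph{Query Elimination.}
Gottlob, Orsi and Pieris~\cite{GOP11} equip their rewriting algorithm for linear TGDs with a step called \emph{query elimination}. It scans the atoms of a conjunctive query (CQ) in some order, called an \emph{elimination strategy}, and drops an atom whenever a remaining atom covers it. Their Lemma~9 states that the number of dropped atoms is the same for all strategies. An optimizer therefore need not search for a good one.

Coverage is a test designed for linear TGDs. The procedure itself makes sense for every set $\dep$ of TGDs, if we drop an atom whenever this preserves equivalence under $\dep$. Which ontologies make the order irrelevant, and how much can a bad order cost under the others? We measure the cost by the \emph{elimination ratio} $\rho(\dep)$, the supremum of the factors by which the lengths of two outcomes on the same query differ. We call $\dep$ \emph{order-independent} if $\rho(\dep)=1$.

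\paragraph{Two Examples.}
Consider first the definition of a listed bank:
\[
\mathit{bank}(X),\mathit{listed}(X)\ra\mathit{lbank}(X),\qquad
\mathit{lbank}(X)\ra\mathit{bank}(X),\mathit{listed}(X).
\]
Depending on the strategy, the query $q(A)\leftarrow \mathit{bank}(A),\mathit{listed}(A),\mathit{lbank}(A)$ ends up with one atom or with two. Much more can be lost under the TGD
\[
\mathit{owns}(X,Y),\mathit{exposed}(Y)\ra\mathit{exposed}(X),
\]
which passes a financial risk from a company to its shareholders. Take the query
\[
\begin{array}{rcl}
q_k(A)&\leftarrow&\mathit{owns}(A,A),\mathit{exposed}(A),\\
&&\mathit{owns}(A,B_1),\mathit{owns}(B_1,B_2),\ldots,\mathit{owns}(B_{k-1},B_k),\mathit{exposed}(B_k).
\end{array}
\]
A good strategy keeps only the first two atoms. A strategy that starts with $\mathit{exposed}(A)$ drops it, and must then keep all the other $k+2$ atoms.

\paragraph{First-Order Rewritability.}
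The first of these ontologies is first-order (FO) rewritable, and the second is not. Rewritability of $q$ bounds the size of \emph{all} minimal databases that entail $q$. Elimination only sees those that are also entailed by $q$, and these form a much smaller family. So one expects rewritability to help optimization, but there is no evident reason for the converse, and in general the converse is false. Our main result is that it holds for guarded TGDs: every non-rewritable guarded ontology behaves like the second example.

\paragraph{Contributions and Roadmap.}
Throughout, sets of TGDs are finite and constant-free, predicates have positive arity, and queries may have output variables or constants. A set of TGDs is FO-rewritable if every CQ is, over databases that may use all the predicates. Section~\ref{sec:related} discusses earlier work, and Sections~\ref{sec:prelim} and~\ref{sec:ratio} give the definitions. We then prove the following.
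\begin{enumerate}
\item A guarded set $\dep$ is FO-rewritable iff $\rho(\dep)<\infty$, iff every query has only finitely many equivalent forms without redundant atoms (Theorem~\ref{thm:guarded}, Section~\ref{sec:guarded}).
\item Order independence is decidable for guarded sets and for sticky sets (Theorem~\ref{thm:decide}, Section~\ref{sec:decide}).
\item For full TGDs, order independence is undecidable and does not imply FO-rewritability (Theorem~\ref{thm:full}, Section~\ref{sec:limits}).
\item The number $\rho(\dep)$ cannot be computed to a given precision, even when $\dep$ is full, guarded and FO-rewritable (Theorem~\ref{thm:approx}, Section~\ref{sec:limits}). This uses the undecidability theorem of~\cite{BCLV,BCV}.
\end{enumerate}
Section~\ref{sec:future} lists some open questions.

\section{Query Minimization under Constraints}\label{sec:related}

Without constraints, Chandra and Merlin~\cite{CM77} showed that removing redundant atoms always leads to the same query, up to renaming. Johnson and Klug~\cite{JK84} extended the underlying containment test to inclusion dependencies. Sagiv~\cite{Sag87} minimized Datalog programs by successive deletions, and noted that the result can depend on their order. The chase \& back-chase algorithm~\cite{DPT06} avoids the issue by searching through the subqueries of the chase, provided that the chase terminates. Its notion of minimality is stronger than ours, since variables may be identified before atoms are dropped.

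The closest work is the lemma on elimination strategies in~\cite{GOP11} and its counterpart in~\cite{GOP14}. Both concern linear TGDs and redundancies caused by a single atom. We know of no earlier study of the elimination ratio, or of order independence as a decision problem.

FO-rewritability of a given query under guarded, and even frontier-guarded, TGDs is decidable, as shown by B\'ar\'any et al.~\cite{BBC18}. Barcel\'o et al.~\cite{BBLP18} determined the complexity. They characterize rewritability by the existence of small subsets that entail the query, inside every tree-like database that entails it. Theorem~\ref{thm:guarded} shows that, for a guarded ontology as a whole, it is enough to consider databases \emph{equivalent} to a query.

Ostropolski-Nalewaja et al.~\cite{OMCR22} observed that linear, sticky, and FO-rewritable guarded sets have rewritings whose disjuncts are of linear size. Finiteness of $\rho$ for these classes follows at once, and we do not claim that direction as new. We prove the versions we need, since we require computable constants and some information on the shape of the disjuncts.

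Two classical ideas enter our proofs. Lemma~\ref{lem:generic} is an instance of the random construction of structures with extension properties~\cite{Fag76,Obe82}. The walk between two queries in Lemma~\ref{lem:small} is modelled on Tarski's theorem on irredundant bases of closure systems~\cite{Tar75}.

\section{Preliminaries}\label{sec:prelim}

We fix our notation for queries and the chase, and list the classes of TGDs that we use.

\subsection{Queries, TGDs and the Chase}

Every set $\dep$ of TGDs comes with a finite schema $\R$. We write $w$ for the maximum arity and put $\kappa=|\R|\cdot w^w$, so there are at most $\kappa$ atoms over any $w$ terms. An \emph{instance} is a set of atoms. For an instance $I$ and a set $Y$ of terms, $I|_Y$ is the set of atoms of $I$ all of whose terms are in $Y$. We write $I|_{\atom a}$ when $Y$ is the set of terms of the atom $\atom a$.

A \emph{query} is a finite set of atoms over constants and variables, read as a Boolean CQ, and $|q|$ is its number of atoms. Output variables are treated as constants, which does not affect containment. A \emph{homomorphism} fixes constants, while a \emph{map} may move any term. The \emph{components} of a query are the classes of the equivalence relation on its atoms generated by sharing a variable. In particular, each ground atom is a component.

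A TGD $\sigma$ has the form $\phi(\mathbf X)\ra\exists\mathbf Z\,\psi$, where the body $\phi$ and the head $\psi$ are nonempty sets of atoms, and $\mathbf X$ lists all the variables of the body. We use the oblivious Skolem chase. Applying $\sigma$ with a match $g$ of its body adds the head, with the \emph{null} $f_{\sigma,Z}(g(\mathbf X))$ in place of each $Z\in\mathbf Z$. The result of applying the TGDs exhaustively to $I$ is $\ch(I)$. The terms of $I$ are regarded as atomic symbols, and a map on them is extended to nulls argument by argument. By induction on the chase,
\begin{equation}\label{eq:ext}
\theta(I)\subseteq\ch(J)\quad\text{implies}\quad\theta(\ch(I))\subseteq\ch(J)\qquad\text{for every map }\theta.
\end{equation}
We write $p\models q$, and say that $p$ \emph{entails} $q$, if every model of $\dep$ that satisfies $p$ satisfies $q$. This holds iff there is a homomorphism from $q$ to $\ch(p)$. We write $p\equiv q$ if $p\models q$ and $q\models p$. Note that $p\models q$ iff $p$ entails each component of $q$.

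\subsection{Classes of TGDs}

A TGD is \emph{full} if it has no existential variables, \emph{linear} if it has one body atom, and \emph{guarded} if some body atom contains all the body variables.

For stickiness, mark body variables exhaustively by the following rule. A body variable $V$ of $\sigma$ is marked if, for some head atom $\atom h$ of $\sigma$, either $V$ does not occur in $\atom h$, or some body atom of $\dep$ with the predicate of $\atom h$ has marked variables at all positions where $\atom h$ has $V$. The set $\dep$ is \emph{sticky} if no marked variable occurs twice in its body. Entailment is decidable for guarded~\cite{CGK13} and for sticky~\cite{CGP12} sets.

The set $\dep$ is \emph{FO-rewritable} if for every query $q$ there is a finite union of queries that holds in a database $D$ exactly when $D$ entails $q$. By Rossman's theorem~\cite{Ros08}, allowing arbitrary FO sentences gives the same notion.

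\section{The Elimination Ratio}\label{sec:ratio}

A query is \emph{irredundant} if no proper subset of it entails it. A \emph{reformulation} of $q$ is a query equivalent to $q$. An \emph{elimination strategy} $S$ for $q$ is an ordering of its atoms. It is executed by visiting the atoms in this order, and dropping an atom if the remaining ones still entail $q$. The outcome $q_S$ is an irredundant reformulation of $q$, since an atom that could not be dropped when it was visited cannot be dropped later.

\begin{definition}[Elimination Ratio]
The \emph{elimination ratio} $\rho(\dep)\in[1,\infty]$ is the supremum of $|q_S|/|q_{S'}|$ over all nonempty queries $q$ and all strategies $S,S'$ for $q$.
\end{definition}

The same number compares an outcome with a shortest reformulation, even one that is not a subquery.

\begin{lemma}\label{lem:ratio}
$\rho(\dep)$ is the supremum of $|u|/|p|$ over all nonempty queries $u\equiv p$ with $u$ irredundant.
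\end{lemma}

\begin{proof}
Two outcomes on the same query form such a pair. Conversely, given $u$ and $p$, shrink $p$ until it is irredundant, rename its variables apart from those of $u$, and let $q=u\cup p$. A strategy that visits $q\setminus u$ first returns $u$, and one that visits $q\setminus p$ first returns $p$.
\end{proof}

\begin{definition}[Supports]
For an integer $\ell\geq1$, the set $\dep$ \emph{has $\ell$-supports} if, whenever $p\models q$, some $p'\subseteq p$ with $|p'|\leq\ell|q|$ entails $q$.
\end{definition}

\begin{lemma}\label{lem:easy}
If $\dep$ has $\ell$-supports, then $\rho(\dep)\leq\ell$ and $\dep$ is FO-rewritable. If $\rho(\dep)<\infty$, or $\dep$ is FO-rewritable, then every query has finitely many irredundant reformulations, up to renaming variables.
\end{lemma}

\begin{proof}
Suppose that $\dep$ has $\ell$-supports, and that $u\equiv p$ is irredundant. Some $\ell|p|$ or fewer atoms of $u$ entail $p$, and hence $u$, so $|u|\leq\ell|p|$. A rewriting of $q$ is the union of all queries that entail $q$, have at most $\ell|q|$ atoms, and use only constants of $q$.

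Now let $u\equiv q$ be irredundant. Its constants occur in $q$, so it suffices to bound $|u|$. If $\rho(\dep)$ is finite, use Lemma~\ref{lem:ratio}. If $q$ has a rewriting, some disjunct maps into $u$. The image entails $q$, so it is all of $u$.
\end{proof}

Under linear TGDs, each atom of $\ch(p)$ lies in $\ch(\{\atom a\})$ for some $\atom a\in p$. Linear sets thus have $1$-supports and are order-independent. This is the analogue, for the exact redundancy test, of the lemma in~\cite{GOP11}.

\section{From Optimization to Rewriting}\label{sec:guarded}

In this section $\dep$ is guarded. We describe its consequences by an operator $\Pi$ on instances, and show that both rewriting and elimination are governed by the number of iterations that $\Pi$ needs.

\subsection{Closed Instances}

Define
\[
\Pi(I)=\bigcup_{\atom a\in I}\ch(I|_{\atom a})|_{\atom a},\qquad \Pi^\infty(I)=\bigcup_{k\geq0}\Pi^k(I),
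\]
and call $I$ \emph{closed} if $\Pi(I)=I$. We shall use four properties of $\Pi$.
\begin{itemize}
\item[(P1)] $I\subseteq\Pi(I)$. By (\ref{eq:ext}), $f(I)\subseteq J$ implies $f(\Pi(I))\subseteq\Pi(J)$, for every map $f$.
\item[(P2)] Every restriction $I|_Y$ of a closed instance is closed. If $I|_{\atom a}$ is closed for all $\atom a\in I$, then $I$ is closed.
\item[(P3)] The terms of an atom of $\Pi^\infty(D)$ occur together in an atom of $D$. So for finite $D$ there are at most $\kappa|D|$ such atoms, and $\Pi^\infty(D)=\Pi^{\kappa|D|}(D)$.
\item[(P4)] $\Pi$ is the one-step operator of a finite, computable set of full TGDs with at most $\kappa$ body atoms. These are the TGDs $N\ra\atom b$, where $N$ is a set of atoms over the variables of some $\atom a\in N$, and $\atom b\in\ch(N)|_{\atom a}$. Hence each atom of $\Pi^k(D)$ lies in $\Pi^k(D')$ for some $D'\subseteq D$ with $|D'|\leq\kappa^k$.
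\end{itemize}

The next lemma is a form of the usual decomposition of the guarded chase~\cite{CGK13}.

\begin{lemma}\label{lem:decomp}
Let $D$ be finite and $E=\Pi^\infty(D)$. For $\atom a\in D$, let $J_{\atom a}$ be a copy of $\ch(E|_{\atom a})$, where different copies share no nulls, and let $J$ be the union of the copies. Then $J$ and $\ch(D)$ map into each other by maps that fix the terms of $D$ and send nulls to nulls. In particular, $E$ is the set of null-free atoms of $\ch(D)$.
\end{lemma}

\begin{proof}
By (\ref{eq:ext}) we have $E\subseteq\ch(D)$, and undoing the renaming of the nulls sends $J$ into $\ch(D)$. Since $E$ is closed, the null-free atoms of $J_{\atom a}$ are those of $E|_{\atom a}$. Consequently, an atom of $J$ whose terms all occur in $J_{\atom a}$ belongs to $J_{\atom a}$: either it contains a null of that copy, or it is in $E|_{\atom a}$. A match of a TGD body in $J$ therefore lies in any copy that contains the image of its guard. That copy also contains the head, with nulls for the existential variables. The map from $\ch(D)$ to $J$ can now be built step by step along the chase.
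\end{proof}

We say that $\Pi$ is \emph{$k$-bounded} if $\Pi^{k+1}(D)=\Pi^k(D)$ for all finite $D$, and \emph{bounded} if this holds for some $k$.

\begin{lemma}\label{lem:bounded}
If $\Pi$ is $k$-bounded, then $\dep$ has $\kappa^{k+1}$-supports.
\end{lemma}

\begin{proof}
Let $p\models q$, and apply Lemma~\ref{lem:decomp} to $D=p$. The query $q$ maps into the union of at most $|q|$ copies $J_{\atom a}$. These are generated by at most $\kappa|q|$ atoms of $\Pi^k(p)$. By (P4), each of those atoms follows from at most $\kappa^k$ atoms of $p$.
\end{proof}

\subsection{A Query with Arbitrarily Long Reformulations}

Suppose that $\Pi$ is unbounded. We want one finite query into which arbitrarily long derivations can be folded, as the paths in Section~\ref{sec:intro} fold into the loop $\mathit{owns}(A,A)$. A loop will not do in general, since it may trigger other TGDs that make the long derivations unnecessary. We use instead a closed instance in which every small closed configuration occurs.

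Let $H$ be an instance over a set $\Delta$ of constants. For an instance $N$ and a set $Y$ of terms, an \emph{embedding of $(N,Y)$} is an injection $f:Y\ra\Delta$ such that $f(N|_Y)=H|_{f(Y)}$. Restrictions of embeddings are embeddings, and the empty map is an embedding of $(N,\varnothing)$.

\begin{lemma}\label{lem:generic}
There are a finite set $\Delta$ and a closed instance $H$ over $\Delta$ with the following property. If $N$ is closed, $Y'\subseteq Y$ and $|Y|\leq w$, then every embedding of $(N,Y')$ extends to an embedding of $(N,Y)$.
\end{lemma}

\begin{proof}
Let $|\Delta|=n$. Visit the sets $Y\subseteq\Delta$ with $1\leq|Y|\leq w$ in order of increasing size. Choose the set of atoms of $H$ whose set of terms is exactly $Y$, uniformly at random among the choices that make $H|_Y$ closed. By (P2), the empty choice is always available, and the resulting $H$ is closed.

It suffices to extend embeddings by one term. Fix $Y_0\subseteq\Delta$ with $|Y_0|<w$, a new term $y$, and a closed instance $N_0$ over $Y_0\cup\{y\}$. Condition on the event $H|_{Y_0}=N_0|_{Y_0}$. For $c\in\Delta\setminus Y_0$, consider the event that $H|_{Y_0\cup\{c\}}$ is $N_0$ with $c$ in place of $y$. Every choice it requires is available, because restrictions of $N_0$ are closed. These choices concern at most $\kappa$ atoms in total, so the event has probability at least $2^{-\kappa}$. The events for different $c$ are independent under the conditioning. A union bound over the pairs $(Y_0,N_0)$ shows that the property fails with probability at most $(n+1)^w2^\kappa(1-2^{-\kappa})^{n-w}$. This is less than $1$ for large $n$.
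\end{proof}

\begin{lemma}\label{lem:main}
If $\Pi$ is unbounded, then some ground query has arbitrarily long irredundant reformulations.
\end{lemma}

\begin{proof}
We first obtain a computation that has no beginning. There are possibly infinite instances $I_t$, for the integers $t\leq0$, such that
\[
I_t=\Pi(I_{t-1})\ \text{ for all }t\leq0,\qquad I_0\neq I_{-1}.
\]
Indeed, by (P4) these conditions are FO sentences over one copy of $\R$ for each $t$. Those that mention only $I_{-k-1},\ldots,I_0$ are satisfied by $I_t=\Pi^{t+k+1}(D)$, where $D$ is such that $\Pi^{k+1}(D)\neq\Pi^k(D)$. By compactness, all of them can be satisfied together.

Let $O=\bigcap_tI_t$. This instance is closed, since $\Pi(O)\subseteq\Pi(I_{t-1})=I_t$ for all $t$. Take $H$ from Lemma~\ref{lem:generic}. By an \emph{embedding at $\atom b$} we mean an embedding of $(O,Y)$, where $Y$ is the set of terms of $\atom b$. Such embeddings exist for every $\atom b$. Our query is
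\[
M=H\cup\{f(\atom b)\mid \atom b\in I_0\setminus O\text{ and $f$ is an embedding at }\atom b\}.
\]
It is finite and ground. Moreover $M\neq H$, because $I_0\neq O$, and an embedding at $\atom b\notin O$ sends $\atom b$ outside $H$. The following claim provides the long derivations.

\begin{claim}\label{cla:unfold}
For all $t\leq0$, $\atom b\in I_t$ and $k\geq0$, there is a finite set $G$ of atoms, over the terms of $\atom b$ and fresh variables, such that:
\begin{itemize}
\item[(a)] $\atom b\in\Pi^k(G)$;
\item[(b)] some map that fixes the terms of $\atom b$ sends $G$ into $I_{t-k}$;
\item[(c)] every embedding at $\atom b$ extends to a map that sends $G$ into $M$.
\end{itemize}
\end{claim}

\begin{proof}
We use induction on $k$. For $k=0$, take $G=\{\atom b\}$. An embedding at $\atom b$ sends $\atom b$ into $H$ if $\atom b\in O$, and into $M$ otherwise.

For $k>0$, choose $\atom a\in I_{t-1}$ such that $\atom b\in\ch(N)|_{\atom a}$, where $N=I_{t-1}|_{\atom a}$. Apply the induction hypothesis, with $t-1$ and $k-1$, to each atom of $N$, using disjoint sets of fresh variables. Let $G$ be the union of the resulting sets. Then $N\subseteq\Pi^{k-1}(G)$, which gives (a). The maps given by (b) fix the terms of $\atom a$, so they combine into one map into $I_{t-k}$. For (c), use Lemma~\ref{lem:generic} to extend an embedding at $\atom b$ to an embedding at $\atom a$. This restricts to an embedding at each atom of $N$, and can therefore be extended to each of the sets separately. Finally, rename the terms of $\atom a$ that are not in $\atom b$ to fresh variables.
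\end{proof}

Write $M\setminus H=\{f_1(\atom b_1),\ldots,f_m(\atom b_m)\}$, where $\atom b_i\in I_0\setminus O$ and $f_i$ is an embedding at $\atom b_i$. Only finitely many atoms are over the terms of some $\atom b_i$. Hence there is $t_0\leq0$ such that $I_{t_0}|_{\atom b_i}=O|_{\atom b_i}$ for all $i$.

Let $s$ be any positive integer, and put $k=\kappa(s+\kappa)-t_0$. Let $G_i$ be given by Claim~\ref{cla:unfold} for $t=0$, $\atom b_i$ and $k$, with disjoint fresh variables for different $i$. Extend $f_i$ by the identity on these variables, and define
\[
q=H\cup f_1(G_1)\cup\cdots\cup f_m(G_m).
\]
By (a) we have $q\models M$, and by (c) there is a homomorphism from $q$ to $M$. Thus $q\equiv M$. We show that no $p\subseteq q$ with $|p|\leq s$ entails $M$. Every strategy for $q$ then returns an irredundant reformulation of $M$ with more than $s$ atoms, which proves the lemma.

Let $G_i'$ be the set of atoms of $G_i$ that $f_i$ sends into $p$, and let $E_i=\Pi^\infty(G_i'\cup O|_{\atom b_i})$. As $f_i$ is injective, $|G_i'\cup O|_{\atom b_i}|\leq s+\kappa$. So $E_i$ is reached within $\kappa(s+\kappa)$ iterations, by (P3). The map in (b) sends $G_i'\cup O|_{\atom b_i}$ into $I_{-k}$. By (P1), it sends $E_i$ into $I_{-k+\kappa(s+\kappa)}=I_{t_0}$. It fixes the terms of $\atom b_i$, and therefore
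\[
E_i|_{\atom b_i}=O|_{\atom b_i}.
\]
It follows that the ground atoms of $f_i(E_i)$ are exactly the atoms of $H$ over the terms of $f_i(\atom b_i)$. In particular, the ground atoms of $E=H\cup\bigcup_if_i(E_i)$ are exactly those of $H$.

The instance $E$ is closed. To see this, let $\atom a\in E$. If $\atom a$ is ground, then $E|_{\atom a}=H|_{\atom a}$. Otherwise $\atom a\in f_i(E_i)$ for a unique $i$. An atom of $E|_{\atom a}$ then either contains a variable of $G_i$, or is an atom of $H$ over the terms of $f_i(\atom b_i)$. So $E|_{\atom a}=f_i(E_i)|_{\atom a}$. In both cases $E|_{\atom a}$ is closed, and (P2) applies.

Since $p\subseteq E$, we get $\Pi^\infty(p)\subseteq E$. By Lemma~\ref{lem:decomp}, every ground atom entailed by $p$ is in $H$. Hence $p\not\models M$.
\end{proof}

Together, these lemmas give the characterization.

\begin{theorem}\label{thm:guarded}
For a set $\dep$ of guarded TGDs, the following are equivalent:
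\begin{enumerate}
\item $\dep$ is FO-rewritable.
\item $\rho(\dep)<\infty$.
\item Every query has finitely many irredundant reformulations, up to renaming variables.
\item $\Pi$ is bounded.
\end{enumerate}
In particular, every order-independent guarded set is FO-rewritable.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:bounded} and~\ref{lem:easy}, (4) implies (1) and (2). Each of these implies (3), by Lemma~\ref{lem:easy}. Finally, (3) implies (4), by Lemma~\ref{lem:main}.
\end{proof}

As a consequence, finiteness of $\rho(\dep)$ is decidable for guarded sets. If $\Pi$ is $k$-bounded, then $\Pi^k$ defines FO rewritings of the finitely many atomic queries $q(\mathbf X)\leftarrow r(\mathbf X)$. If these queries have rewritings with disjuncts of at most $s$ atoms, then $\Pi$ is $\kappa s$-bounded, by (P3). And FO-rewritability of a given CQ under guarded TGDs is decidable~\cite{BBC18}.

\section{Deciding Order Independence}\label{sec:decide}

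A \emph{counterexample} is a pair $(u,p)$ of equivalent queries such that $u$ is irredundant and $|u|>|p|$. By Lemma~\ref{lem:ratio}, $\dep$ is order-independent iff it has no counterexample. For guarded or sticky sets with $\ell$-supports, we shall bound the size of a smallest one.

\subsection{Supports under Sticky TGDs}

A \emph{pattern} is an atom in which some arguments are replaced by the symbol $\star$, which does not count as a term. It \emph{holds} in $I$ if some atom of $I$ agrees with it outside the stars.

\begin{lemma}\label{lem:sticky}
Let $\dep$ be sticky, let $v\geq w$ bound the number of variables in a TGD body, and put $\ell=(w+1)|\R|(v+1)^w$. For every query $p$ and finite $A\subseteq\ch(p)$, there is a set $P$ of at most $\ell|A|$ patterns such that:
\begin{itemize}
\item[(a)] the patterns of $P$ hold in $p$, and use only terms of $A$;
\item[(b)] if they hold in a query $p'$, then some map that fixes the terms of $p$ sends $A$ into $\ch(p')$.
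\end{itemize}
In particular, $\dep$ has $\ell$-supports.
\end{lemma}

\begin{proof}
Take a chase sequence $p=D_0\subseteq\cdots\subseteq D_n$, without repeated applications, such that $A\subseteq D_n$. Call a pattern \emph{admissible} if it has no stars, or if some body atom with its predicate has marked variables at all its starred positions. Starting with $P_n=A$, we construct sets $P_i$ of admissible patterns that hold in $D_i$.

Suppose that step $i$ applies $\sigma$ with the match $g$, extended to the existential variables. Call $\alpha\in P_i$ \emph{new} if it does not hold in $D_{i-1}$. For such an $\alpha$, choose a head atom $\atom h_\alpha$ such that $g(\atom h_\alpha)$ agrees with $\alpha$. The new patterns that contain a null created at step $i$, if there are any, form one \emph{group}. Every other new pattern forms a group by itself.

For a group $\Gamma$, let $V_\Gamma$ be the set of body variables that occur in some $\atom h_\alpha$, with $\alpha\in\Gamma$, at a position where $\alpha$ has no star. Any other body variable occurs in $\atom h_\alpha$ only at starred positions, or not at all. So it is marked, and occurs once in the body. Let $B_\Gamma$ be obtained from $\body(\sigma)$ by replacing each $V\in V_\Gamma$ with $g(V)$, and the other variables with $\star$. These patterns are admissible, hold in $D_{i-1}$, and use only terms of $\Gamma$. We obtain $P_{i-1}$ from $P_i$ by replacing each $\Gamma$ with $B_\Gamma$. Then $P=P_0$ satisfies (a).

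For (b), suppose that $\mu$ is a map for which $\mu(P_{i-1})$ holds in $\ch(p')$. Since the starred variables occur only once, for each $\Gamma$ the body of $\sigma$ has a match in $\ch(p')$ that agrees with $\mu\circ g$ on $V_\Gamma$. This match extends to the head. Thus $\mu(\Gamma)$ holds in $\ch(p')$, once $\mu$ is redefined on the nulls created at step $i$. These nulls occur in at most one group and nowhere else in $P_i$, so all of $\mu(P_i)$ holds. Starting with the identity at $i=1$, we obtain (b).

To count the patterns, call a \emph{block} either the set of terms of an atom of $A$, or the set of values of the body variables at a step that creates a term of $A$. There are at most $(w+1)|A|$ blocks, each with at most $v$ terms. By construction, the terms of every pattern lie in one block. So $|P|\leq\ell|A|$.

Finally, if $p\models q$, let $A$ be the image of $q$ in $\ch(p)$. Choosing one atom of $p$ for each pattern of $P$ gives a subset of $p$ that entails $q$.
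\end{proof}

\subsection{Small Counterexamples}

A part of a query cannot be replaced by an equivalent part if it shares variables with the rest. We therefore start by breaking a counterexample into small components.

\begin{lemma}\label{lem:components}
Let $\dep$ be guarded or sticky, with $\ell$-supports. If there is a counterexample, then there is one in which every component of both queries has at most $\kappa\ell$ atoms.
\end{lemma}

\begin{proof}
Let $(u,p)$ be a counterexample in which $u$ and $p$ share no variables.

\textsc{Freezing Step.} The two homomorphisms that witness $u\equiv p$ combine into one substitution $\theta$. By (\ref{eq:ext}), it sends $\ch(p)$ into $\ch(u)$ and $\ch(u)$ into $\ch(p)$. It also fixes constants and sends nulls to nulls. Call a variable $X$ \emph{periodic} if $\theta^j(X)=X$ for some $j>0$. Then $\theta$ is a bijection from the periodic variables of $p$ to those of $u$. Choose an even $n>0$ that is a multiple of all the periods and exceeds the number of variables. For $j\geq n$, the map $\theta^j$ sends every variable to a constant, a null, or a periodic variable.

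For each periodic variable $X$ of $p$, replace $X$ in $p$ and $\theta(X)$ in $u$ by the same fresh constant. On periodic variables, the maps
\[
\theta^{n+1}:p\ra\ch(u),\qquad\theta^{2n-1}:u\ra\ch(p),\qquad\theta^n:p\ra\ch(p)
\]
act as $\theta$, $\theta^{-1}$ and the identity, respectively. After the replacement, all three therefore fix the new constants and are homomorphisms. Turning variables into distinct fresh constants preserves size and irredundancy. So we may assume that the counterexample has a homomorphism $h:p\ra\ch(p)$ that sends every variable to a constant or a null.

\textsc{Splitting $p$.} We construct $p'\equiv p$ with $|p'|\leq|p|$ whose components have at most $\kappa$ atoms.

If $\dep$ is sticky, obtain $p'$ from $p$ by giving each atom its own copies of its variables. Clearly $p\models p'$. Apply Lemma~\ref{lem:sticky} to $A=h(p)$. The only terms common to $A$ and $p$ are constants, so the patterns hold in $p'$. By part (b) of that lemma, $p'\models p$.

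If $\dep$ is guarded, apply Lemma~\ref{lem:decomp} to $D=p$, and compose $h$ with the map into $J$. Let $p_1$ be the image of $p$. Its terms are constants and nulls, and we read the nulls as variables. Then $p_1\equiv p$ and $|p_1|\leq|p|$. Each component $K$ of $p_1$ lies in a single $J_{\atom a}$. If $|K|>\kappa$, replace $K$ by a copy of $E|_{\atom a}$ with fresh variables. This copy has at most $\kappa$ atoms, entails $K$, and is entailed by $p$. The result of these replacements is $p'$.

\textsc{Splitting $u$.} For each component of $p'$, choose at most $\kappa\ell$ atoms of $u$ that entail it. Let $u_1$ be the union of copies of these sets, with pairwise disjoint variables. Then $u_1\models p'$, and there is a homomorphism from $u_1$ to $u$, so $u_1\equiv u$. Let $u'\subseteq u_1$ be an irredundant reformulation. The image of $u'$ in $u$ entails $u$, so it is all of $u$. Hence $|u'|\geq|u|>|p'|$, and $(u',p')$ is as required.
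\end{proof}

We now walk from the long query to the short one by small exchanges, and cut out a step at which the length decreases.

\begin{lemma}\label{lem:small}
Let $\dep$ be guarded or sticky, with $\ell$-supports, and put $d=\kappa\ell$. If there is a counterexample, then there is one whose queries have at most $d(2\ell d+1)^2$ atoms.
\end{lemma}

\begin{proof}
Take $(u,p)$ from Lemma~\ref{lem:components}, with disjoint variables, and let $q=u\cup p$. The components of $q$ have at most $d$ atoms. We define irredundant subqueries $B_0,B_1,\ldots$ of $q$, all equivalent to $q$, starting with $B_0=u$.

If $B_i\not\subseteq p$, choose a component $K$ of $q$ that meets $B_i\setminus p$, and a set $S\subseteq p$ with $S\models K$ and $|S|\leq\ell d$. Since $K$ shares no variables with $B_i\setminus K$, the query $(B_i\setminus K)\cup S$ entails $B_i$. Let $B_{i+1}$ be an irredundant reformulation of $q$ contained in it. The number $|B_i\setminus p|$ decreases at each step, so the sequence ends with a subset of $p$. As $|u|>|p|$, we have $|B_{i+1}|<|B_i|$ for some $i$.

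Put $B=B_i$ and $P=B_{i+1}\setminus B$, so that $|P|\leq\ell d$. Choose $R\subseteq B\setminus B_{i+1}$ with $|R|=|P|+1$, and put $B'=(B\setminus R)\cup P$. Since $B'\supseteq B_{i+1}$, both $B$ and $B'$ entail $q$.

Let $Z$ be the union of the components of $q$ that meet $P\cup R$; then $|Z|\leq d(2\ell d+1)$. Choose $W\subseteq B$ and $W'\subseteq B'$, each with at most $\ell|Z|$ atoms and each entailing $Z$. Let $Y$ be the union of the components of $q$ that meet $Z\cup W\cup W'$. Then
\[
|Y|\leq|Z|+2\ell d|Z|\leq d(2\ell d+1)^2.
\]
We check that $(B\cap Y,B'\cap Y)$ is a counterexample. The two queries coincide outside $Z$, their common part outside $Z$ shares no variables with $Z$, and both entail $Z$. So they are equivalent. The first has one atom more than the second. Finally, $B\cap Y$ shares no variables with $B\setminus Y$. A redundant atom of $B\cap Y$ would therefore be redundant in $B$, and there is none.
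\end{proof}

\begin{theorem}\label{thm:decide}
Given a set $\dep$ of TGDs that is guarded or sticky, it is decidable whether $\dep$ is order-independent.
\end{theorem}

\begin{proof}
Since entailment is decidable, we can test whether a given pair is a counterexample. Up to renaming variables and constants, there are finitely many pairs of each size. For sticky sets, the theorem now follows from Lemmas~\ref{lem:sticky} and~\ref{lem:small}.

For guarded sets, run two searches in parallel. The first looks for a counterexample. The second looks for a $k$ such that $\Pi$ is $k$-bounded; by (P4), this can be tested on the instances with at most $\kappa^{k+1}$ atoms. If the first search never succeeds, then $\rho(\dep)=1$, and the second succeeds by Theorem~\ref{thm:guarded}. Once $k$ is found, Lemmas~\ref{lem:bounded} and~\ref{lem:small} leave finitely many pairs to be tested.
\end{proof}

\section{Undecidability Results}\label{sec:limits}

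We show that the two theorems above fail for full TGDs, and that deciding whether $\rho(\dep)=1$ cannot be improved to computing $\rho(\dep)$.

All TGDs in this section are full, so $\ch(u)$ is finite. It has a \emph{core}~\cite{CM77}, that is, a smallest subset $C$ onto which it maps by a homomorphism $r$ that fixes the terms of $C$. The core contains every atom of $\ch(u)$ over its terms, satisfies $\dep$, and is equivalent to $u$. Equivalent queries give the same core, up to renaming variables. A predicate is \emph{extensional} if it occurs in no head.

\subsection{Order Independence for Full TGDs}

The \emph{derivation graph} of a finite model $C$ of $\dep$ has the atoms of $C$ as nodes. For every match of a TGD body in $C$, it has an arc from the image of each body atom to the image of each head atom.

\begin{lemma}\label{lem:cycles}
Let $\dep$ be full. Suppose that, in every finite model $C$, each atom on a cycle or loop of the derivation graph is in the chase of the extensional atoms of $C$. Then $\dep$ is order-independent.
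\end{lemma}

\begin{proof}
Let $u$ be irredundant, let $C$ be the core of $\ch(u)$, and let $B$ be the set of atoms with no incoming arc in the derivation graph of $C$. The extensional atoms of $C$ are in $B$, so the atoms on cycles are in $\ch(B)$. The rest of the graph is acyclic, and induction along it gives $C\subseteq\ch(B)$. Thus $B\models u$.

An atom of $C\setminus u$ is produced by a match in $\ch(u)$. Composing this match with $r$ gives the atom an incoming arc. So $B\subseteq u$, and $u=B$ by irredundancy. Hence $|u|$ depends only on $C$.
\end{proof}

\begin{theorem}\label{thm:full}
Order independence is undecidable for sets of full TGDs. Moreover, some order-independent set of full TGDs is not FO-rewritable.
\end{theorem}

\begin{proof}
Universality of linear context-free grammars is undecidable~\cite{BB74}. Hence it is undecidable whether a grammar with productions of the forms $N\ra a$, $N\ra aN'$ and $N\ra N'a$ generates all nonempty words. Let $N_0$ be the start symbol of such a grammar.

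We use extensional predicates $v$ (unary) and $e_a$ (binary, one for each letter). In the TGDs below, $e$ stands for any of the $e_a$. In addition, \emph{every body implicitly contains $v(X)$ for each variable $X$ of the TGD}, so all the TGDs are full. The first group detects cycles:
\[
e(X,Y)\ra t(X,Y),\qquad e(X,Y),t(Y,Z)\ra t(X,Z),\qquad e(X,Y),t(Y,Y)\ra t(X,Z).
\]
The second simulates the grammar:
\[
\begin{array}{rcll}
e_a(X,Z)&\ra&p_N(X,Z)&\text{for }N\ra a,\\
e_a(X,Y),p_{N'}(Y,Z)&\ra&p_N(X,Z)&\text{for }N\ra aN',\\
p_{N'}(X,Y),e_a(Y,Z)&\ra&p_N(X,Z)&\text{for }N\ra N'a.
\end{array}
\]
The third makes two atoms equivalent to one when there is a path from $Y$ to $Z$:
\[
\begin{array}{rcl}
f_1(Y,Z),f_2(Y,Z),e(X,Z)&\ra&g(X,Y,Z),\\
e(X,X'),g(X',Y,Z)&\ra&g(X,Y,Z),\\
g(Y,Y,Z)&\ra&f_1(Y,Z),f_2(Y,Z).
\end{array}
\]
The last, in which $N$ ranges over all nonterminals, supplies atoms outright:
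\[
t(X,X)\ra p_N(X,Z),p_N(Z,X),g(X,Y,Z),\qquad p_{N_0}(Y,Z)\ra f_1(Y,Z),f_2(Y,Z).
\]

Suppose that some nonempty word is not generated. Let $E$ be a path with this label on distinct constants $c_0,\ldots,c_n$, together with all the atoms $v(c_i)$. The queries
\[
E\cup\{f_1(c_0,c_n),f_2(c_0,c_n)\}\qquad\text{and}\qquad E\cup\{g(c_0,c_0,c_n)\}
\]
are equivalent. The first is irredundant. Indeed, the atoms of $E$ are extensional, and neither $p_{N_0}(c_0,c_n)$ nor any $t(x,x)$ can be derived. So both $f$-atoms are needed to derive any atom $g(x,c_0,c_n)$, and neither follows from the other. Thus $\rho(\dep)>1$.

Suppose now that all nonempty words are generated. We verify the condition of Lemma~\ref{lem:cycles}. In a finite model, call an atom \emph{forced} if it is in the chase of the extensional atoms. Consider the graph formed by the $e$-atoms on the terms that satisfy $v$. If $x$ lies on a cycle of this graph, then $t(x,z)$, $p_N(x,z)$, $p_N(z,x)$ and $g(x,y,z)$ are forced, for all vertices $y$ and $z$. A cycle of the derivation graph is of one of three kinds.
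\begin{itemize}
\item It has only $t$-atoms, or only $g$-atoms. Every arc moves the first argument backwards along an edge. So this argument always lies on a cycle, and the atoms are forced.
\item It has only $p$-atoms. Every arc moves the first argument backwards, or the second forwards, along an edge. One of the two arguments traces a nonempty closed walk, so the atoms are forced.
\item It has $f$-atoms and $g$-atoms, all with the same last two arguments $y,z$. It leads from an $f$-atom to $g(y,y,z)$, so there is a nonempty path from $y$ to $z$. Hence $p_{N_0}(y,z)$, $f_1(y,z)$ and $f_2(y,z)$ are forced. Going round the cycle shows that its other atoms are forced too.
\end{itemize}
So $\rho(\dep)=1$, which completes the reduction.

None of these sets is FO-rewritable. The query $\{t(X,X)\}$ is entailed by a directed cycle of any length, with $v$ on its vertices, and by no proper subset of that database.
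\end{proof}

Full TGDs are both weakly-acyclic and weakly-guarded. So Theorems~\ref{thm:guarded} and~\ref{thm:decide} extend to neither of these two classes considered in~\cite{GOP11}.

\subsection{The Value of the Ratio}

A \emph{test} consists of a finite set $A$ of generators, a finite set $W$ of words over $A\cup A^{-1}$, and a function $\score$ from the subsets of $W$ to the rationals in $[0,1]$. An \emph{action} assigns to each generator a permutation of a finite nonempty set $V$. The \emph{score} of a point $x\in V$ is $\score(\{\omega\in W\mid\omega x=x\})$. The \emph{value} $\val$ of the test is the supremum, over all actions, of the average score. By adding words that $\score$ ignores, we may assume that $W$ is closed under suffixes and contains the empty word $\epsilon$ and all the letters of $A\cup A^{-1}$.

Bowen, Chapman, Lubotzky and Vidick~\cite{BCLV,BCV} proved that \emph{no algorithm, given a test and a rational $\varepsilon>0$, outputs its value within $\varepsilon$}. In their terminology, $\val$ is the sofic value of a subgroup test, and $\score$ is the probability of passing a random challenge.

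\begin{theorem}\label{thm:approx}
There is no algorithm that, given an FO-rewritable set $\dep$ of full guarded TGDs and a rational $\varepsilon>0$, outputs $\rho(\dep)$ within $\varepsilon$.
\end{theorem}

\begin{proof}
Given a test, let $Q$ be a common denominator of its scores, and put
\[
\alpha=|A|+2,\qquad\beta=|W|(8|A|+1),\qquad L=\alpha\beta.
\]
For each colouring $\gamma:W\ra\{1,\ldots,2|W|+1\}$, let $\score(\gamma)=\score(\{\omega\mid\gamma(\omega)=\gamma(\epsilon)\})$. Let $\phi_\gamma$ be the following set of atoms over variables $X_\omega$, $\omega\in W$, in which $X_\omega$ is identified with $X_\epsilon$ whenever $\gamma(\omega)=\gamma(\epsilon)$:
\begin{itemize}
\item the guard $s_\gamma((X_\omega)_{\omega\in W})$, and the colour atoms $c_{\gamma(\omega)}(X_\omega)$ for $\omega\in W$;
\item for $a\in A$, the edges $e_a(X_\omega,X_{a\omega})$ for $a\omega\in W$, and $e_a(X_{a^{-1}\omega},X_\omega)$ for $a^{-1}\omega\in W$.
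\end{itemize}
The set $\dep$ consists of the full guarded TGDs
\[
\begin{array}{rcll}
g_j(X)&\ra&f_j(X),f_j'(X)&\text{for }1\leq j\leq Q(L+1),\\
\phi_\gamma,f_j(X_\epsilon),f'_j(X_\epsilon)&\ra&g_j(X_\epsilon)&\text{for }1\leq j\leq Q(L+\score(\gamma)).
\end{array}
\]
Let $E$ be a finite set of extensional atoms. A match of $\phi_\gamma$ in $E$ is \emph{at $x$} if it sends $X_\epsilon$ to $x$. A pair $(x,j)$ is \emph{active} if some $\phi_\gamma$ with $1\leq j\leq Q(L+\score(\gamma))$ has a match at $x$. Let $\delta$ be the supremum, over nonempty $E$, of the number of active pairs divided by $|E|$. We prove that
\begin{equation}\label{eq:value}
\delta=\frac{Q(L+\val)}{\alpha}\qquad\text{and}\qquad\rho(\dep)=1+\frac{\delta}{1+\delta}.
\end{equation}
Then $\dep$ is FO-rewritable, by Theorem~\ref{thm:guarded}. Since $\delta\leq Q(L+1)/\alpha$, approximations of $\rho(\dep)$ yield approximations of $\val$ of any prescribed precision, and the theorem follows.

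\textsc{Lower Bound on $\delta$.} Take an action on $n$ points. Colour the points so that $x$ and $\omega x$ have different colours whenever $\omega\in W$ and $\omega x\neq x$. This is possible because each point conflicts with at most $2|W|$ others. Let $\gamma_x(\omega)$ be the colour of $\omega x$. For each $x$, put into $E$ its colour atom, the edges $e_a(x,ax)$, and the guard $s_{\gamma_x}((\omega x)_{\omega\in W})$. Then $|E|=\alpha n$, the set $\phi_{\gamma_x}$ has a match at $x$, and $\score(\gamma_x)$ is the score of $x$. So $\delta\geq Q(L+\val)/\alpha$.

\textsc{Upper Bound on $\delta$.} Given $E$, let $V$ be the set of terms at which some $\phi_\gamma$ has a match, and suppose that $n=|V|>0$. Each $x\in V$ has its own guard, a colour, and an outgoing and an incoming $e_a$-edge for each $a$. So each of the $\alpha$ kinds of atoms (guards, colours, and $e_a$-edges) has at least $n$ members. If we write $|E|=(\alpha+\eta)n$, then $\eta\geq0$ and each kind has at most $(1+\eta)n$ members.

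Call an $e_a$-edge \emph{good} if it is the only $e_a$-edge leaving a point of $V$, and also the only one entering a point of $V$. At least $(1-\eta)n$ points of $V$ have exactly one outgoing $e_a$-edge, so at most $2\eta n$ edges violate the first condition. The same holds for the second. The good $e_a$-edges form a partial injection on $V$. We extend it to a permutation for each $a$, and thus obtain an action.

Call a point of $V$ \emph{clean} if it has only one colour and all its incident edges are good. At most $(8|A|+1)\eta n$ points are not clean. Hence, for all but $\beta\eta n$ points $x$, all the points $\omega x$ with $\omega\in W$ are clean. For such an $x$, a match of $\phi_\gamma$ at $x$ sends $X_\omega$ to $\omega x$, by induction on the length of $\omega$. If $\gamma(\omega)=\gamma(\epsilon)$, then $\omega x=x$, because the variables were identified. Otherwise $\omega x\neq x$, because $x$ has only one colour. So $\score(\gamma)$ is the score of $x$. The number of active pairs is therefore at most $Qn(L+\val+\beta\eta)$. As $L=\alpha\beta$,
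\[
\frac{Q(L+\val+\beta\eta)}{\alpha+\eta}\leq\frac{Q(L+\val)}{\alpha}.
\]

\textsc{Computing $\rho$.} Let $E$ be ground, with $m$ active pairs $(x,j)$. Adding $f_j(x)$ and $f'_j(x)$ for all of them gives an irredundant query with $|E|+2m$ atoms. Adding the atoms $g_j(x)$ instead gives an equivalent query with $|E|+m$ atoms. So $\rho(\dep)\geq1+\delta/(1+\delta)$.

Conversely, let $u$ be irredundant, and let $C$ be the core of $\ch(u)$. The set $E$ of extensional atoms of $C$ is contained in $u$. Let $x$ be a term of $C$. All unary atoms of $u$ on $x$ are in $C$, and applying $r$ shows that $(x,j)$ is active in $u$ iff it is active in $E$. Which of $f_j(x),f'_j(x),g_j(x)$ are derived depends only on which of them are given, and on whether $(x,j)$ is active. So $C\subseteq\ch(u\cap C)$. By irredundancy, $u\subseteq C$ and $\ch(u)=C$.

If $p\equiv u$ is also irredundant, we may thus assume that $\ch(p)=C$. Both queries contain $E$. They have the same atoms among $f_j(x),f'_j(x),g_j(x)$, unless $(x,j)$ is active and $g_j(x)\in C$. In that case each has either $g_j(x)$ alone or the other two atoms. If there are $m$ such pairs, then $m\leq\delta|E|$, $|p|\geq|E|+m$ and $|u|\leq|p|+m$. Hence $|u|/|p|\leq1+\delta/(1+\delta)$, which proves (\ref{eq:value}).
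\end{proof}

\section{Future Work}\label{sec:future}

Theorem~\ref{thm:decide} establishes decidability only, and the exact complexity of order independence remains to be found. We also do not know whether Theorem~\ref{thm:guarded} extends to frontier-guarded TGDs, where closedness is no longer determined by the restrictions to single atoms, or whether Theorem~\ref{thm:decide} extends to sticky-join sets. Two questions concern the ratio itself: whether it is computable for sticky sets, and whether it is finite for every FO-rewritable set. The sets of~\cite{OMCR22}, whose rewritings need disjuncts of exponential size, are natural candidates for a negative answer to the second.

\end{document}
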